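# Sample Complexity of the Local Quadratic Approximation to $L_{q<1}$-Norm Regularisation with Many Irrelevant Gaussian Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global optimum of $L_{q<1}$-regularised logistic regression can learn from a sample logarithmic in the dimension. In practice one computes a local optimum, commonly by the local quadratic approximation. We study the sample complexity of this algorithm, with exact inner solves and all variational parameters initialised to one. The data follow a logistic model with Gaussian features, $m$ of which are independent noise. For every fixed $q\in(0,1)$ and every fixed generic distribution of the relevant features, the sample size needed for a small constant excess logloss is
$$\exp\Big(\Theta\big((\log m)^{1-1/d}(\log\log m)^{1/d}\big)\Big),$$
where $d$ is the largest distance from the target to a relevant feature in the covariance graph. The lower bound holds simultaneously for all stopping times and all regularisation parameters above $e^{-m}$. Two relevant features can therefore rule out any polylogarithmic bound. With $\lceil\log\log m\rceil$ relevant features the algorithm can need a power of $m$ examples, while the local linear approximation, from the same start, needs $O(\log m\,(\log\log m)^3)$.

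## 1 $L_{q<1}$-Regularised Logistic Regression and Its Computation

Let $(x_j,y_j)$, $j=1,\dots,n$, be i.i.d. examples with labels $y_j\in\{-1,1\}$. Each input has $r$ relevant and $m\gg r$ irrelevant features. For $q\in(0,1)$ and $\alpha>0$, fractional norm regularisation seeks to minimise
$$F(w)=f(w)+\alpha\sum_i|w_i|^q,\qquad f(w)=\sum_{j=1}^n\log\big(1+e^{-y_jw^Tx_j}\big).\tag{1}$$
The standard algorithms repeatedly replace the non-convex penalty by an upper bound that touches it at the current iterate. Write $\gamma=q\alpha$. The *local quadratic approximation* (LQA) of Fan and Li [6] is
$$w^{t+1}=\arg\min_w\ f(w)+\frac\gamma2\sum_i|w_i^t|^{q-2}w_i^2,\tag{2}$$
and the *local linear approximation* (LLA) of Zou and Li [20] is
$$w^{t+1}\in\arg\min_w\ f(w)+\gamma\sum_i|w_i^t|^{q-1}|w_i|.\tag{3}$$
In both, a zero coordinate stays zero and $F(w^t)$ never increases. We start both from $w^0=\mathbf 1$, which sets all variational parameters to one.

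Kabán and Durrant [10] asked when fractional norm regularisation generalises better than L1. Extending the analysis of Ng [13], they proved a logarithmic sample complexity for the global optimum. They observed that a version of LQA, started from ones, improves on L1 when very few features are relevant. They also showed that a single E-M step on the inner problem (3) gives (2), and concluded that LLA brings no advantage. Their theorem does not cover the solution that is actually computed.

Iterations of the form (2) are also known as FOCUSS [9,16] and iteratively reweighted least squares (IRLS) [5], and they underlie linear recursive feature machines [15]. For $q<1$ the convergence rates in [5,14,16] are local. For $q=1$, smoothed versions have global rates [12] as well as examples of failure [1]. Kaushik et al. [11] describe the iterates exactly when the dimension is proportional to $n$ and each step uses fresh data. Related reweighting dynamics are studied in [3,19]. For LLA, guarantees with logarithmic dependence on the dimension are known for other concave penalties [8,18]. We know of no earlier result that determines the sample complexity of (2) when $m$ is superpolynomial in $n$.

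Here we determine it for Gaussian features, up to a constant in the exponent. It is governed by relevant features that are uncorrelated with the target. Such features are a known obstacle to correlation screening [7], but they cause no difficulty for L1 regularisation in our model.

## 2 Analysis

Let $S$ and $I$ index the relevant and irrelevant features. We assume $x_S\sim N(0,\Sigma)$, where $\Sigma$ is non-singular with unit diagonal. The irrelevant features are i.i.d. $N(0,1)$ and independent of $x_S$. The labels satisfy
$$P(y\mid x)=\sigma(yx_0),\qquad x_0=w^{*T}x,\qquad\sigma(z)=1/(1+e^{-z}),$$
where $w^*$ has support $S$. We call $(\Sigma,w^*_S)$ the *problem*. The excess expected logloss of $w$ over $w^*$ is $\mathcal E(w)$. Unmarked norms are Euclidean or operator norms, and "w.h.p." means with probability tending to one as $m\to\infty$.

The *covariance graph* has vertex set $\{0\}\cup S$, with an edge between $k$ and $k'$ when $\mathrm{Cov}(x_k,x_{k'})\ne0$. It is connected, since a component $U$ not containing $0$ would satisfy $\Sigma_{UU}w^*_U=0$. The *depth* of a relevant feature is its distance from $0$, and $S_l$ is the set of relevant features of depth at most $l$. The depth $d$ of the problem is the largest depth. Put
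$$L=\log m,\qquad p=2-q,\qquad\beta_t=p+p^2+\dots+p^t,\qquad\Phi_d=L^{1-1/d}(\log L)^{1/d},$$
with $\beta_t=0$ for $t\le0$.

**Theorem 1.** For each $q\in(0,1)$ there is $c=c(q)>0$ with the following property. Fix $V>0$ and consider problems, which may vary with $m$, such that
$$r\le2\log L,\qquad \mathrm{Var}(x_0)\le V,\qquad \|\Sigma^{-1}\|\le m^{1/4}.$$
Let $k$ be a feature of maximal depth $d$, and let $V_k=\mathrm{Var}(x_0\mid x_{S\setminus k})$. If $\log n\le c\,\Phi_d$, then w.h.p. the LQA iterates satisfy
$$|w_k^t|\le m^{-1/4}\max(1,\|w^t\|)\qquad\text{and}\qquad\mathcal E(w^t)\ge c_V\min(1,V_k)-o(1),$$
simultaneously for all $\alpha\ge e^{-m}$ and all $t\ge1$. Here $c_V>0$ depends only on $V$.

Since the bound is simultaneous, it applies however $\alpha$ and the stopping time are selected from this range, for instance by hold-out validation.

The converse needs two definitions. A problem is *generic* if, for every $l\ge0$ and every $k\in S_{l+1}$, the partial covariance of $x_k$ and $x_0$ given $x_{S_l\setminus k}$ is non-zero. Every problem of depth one is generic. So is every problem whose graph is a path starting at $0$, because the inverse of a positive definite irreducible tridiagonal matrix has no zero entries. For any given graph, each of these partial covariances is a rational function of the edge covariances. It is not identically zero, as one sees by keeping only a shortest path from $0$ to $k$. Hence the non-generic problems with that graph form a null set.

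Next fix $0<\nu\le(1-q)/10$. Call $n$ *admissible* if
$$|\beta_h\log n-2L|\ge2\nu L\qquad\text{for every integer }h\ge1 .$$
This excludes bands of $\log n$ of relative width $2\nu$, whose centres differ by factors of at least $p$. Any large sample can be made admissible by discarding examples while keeping at least $n^{1-3\nu}$ of them.

**Theorem 2.** There are $C,c>0$, depending only on $q$ and $\nu$, with the following property. Fix a generic problem of depth $d$. Let $n$ be admissible with $C\,\Phi_d\le\log n\le cL$, and set
$$\gamma=\sqrt n\,\big(L^G\sqrt n/m\big)^{1-q},\qquad G=16/(1-q)^2.\tag{4}$$
Let $\hat w$ be the unregularised maximum likelihood estimate that uses only the relevant features. Then w.h.p. the LQA iterates satisfy $\lim_tw_i^t=0$ for all $i\in I$, and
$$\|w^t-\hat w\|\le1/n\qquad\text{for all }t\ge1+\log_pL .$$
In particular these iterates have $\mathcal E(w^t)=O_P(1/n)$.

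Both theorems are proved in the Appendix. Let $n^*(m,\epsilon)$ be the least $n$ for which, with probability at least $1/2$, some $\alpha\ge e^{-m}$ and some $t\ge1$ give $\mathcal E(w^t)\le\epsilon$. The two theorems yield our main result.

**Corollary 3.** For fixed $q\in(0,1)$, a fixed generic problem of depth $d$, and any sufficiently small fixed $\epsilon>0$,
$$\log n^*(m,\epsilon)=\Theta\big((\log m)^{1-1/d}(\log\log m)^{1/d}\big).$$
Thus LQA has polylogarithmic sample complexity on such a problem if and only if $d=1$.

**Comments.** Here is an informal account of the exponent. Let $a_i=(y_jx_{ji})_{j\le n}$, and let $v_s$ be the unit residual vector in round $s$. Unrolling (2) shows that $|w_i^t|^p$ is proportional, across features, to $\exp(p^tZ_t(i))$, where
$$Z_t(i)=\sum_{s<t}p^{-s}\log|\langle a_i,v_s\rangle|.\tag{5}$$
Since $p>1$, later evidence is discounted geometrically. The luckiest irrelevant features earn about $\frac12\log\log m$ in the first round. A relevant feature earns about $\frac12\log n$ per round, but only after one of its neighbours has entered the fit. Each layer of the graph needs $h$ rounds to enter, where $p^h\asymp\log m/\log n$. The deepest feature therefore overtakes the noise when
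$$(\log n/\log m)^{d-1}\log n\gtrsim\log\log m,$$
that is, when $\log n\gtrsim\Phi_d$.

The difficulty in proving this is that the same data are reused in a growing number of rounds. We handle it by showing that, for all $\alpha$ at once, the residuals stay close to a small family of trajectories that is independent of the features still hidden.

## 3 Implementation

We now compare LQA with two alternatives. The propositions in this section are of a familiar type, and we prove them in the Appendix so that the comparison takes place in one model.

### 3.1 Method 1: L1 Regularisation

Shrinkage bias costs L1 regularisation a factor of $\log m$. For least squares this phenomenon is analysed by Bellec [2].

**Proposition 4.** Fix a problem and let $L^{12}\le n\le\sqrt m$. There is $c>0$ such that w.h.p., for every $\gamma>0$, every minimiser $\tilde w$ of $f(w)+\gamma\|w\|_1$ has $\mathcal E(\tilde w)\ge cL/n$.

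So in the range of Theorem 2, taking $C\ge12$ and $c\le1/2$ there, LQA improves on optimally tuned L1 by a factor of order $\log m$.

### 3.2 Method 2: Local Linear Approximation

The guarantee for LLA does not involve the depth; compare [8,18].

**Proposition 5.** Let $\mathrm{Var}(x_0)\le V$, $\gamma=2\sqrt{nL}$ and $\epsilon_n=\frac6q(\|w^*\|_1+r)\sqrt{L/n}$. If $\epsilon_n<c_V$, then with probability at least $1-2/m-L^{-1/2}$ all LLA iterates with $t\ge1$ satisfy $\mathcal E(w^t)\le\epsilon_n$. The same holds if LQA is used from the second step onwards.

The first LLA iterate is the L1 solution. For a fixed problem with $d\ge2$ and $\log m\ll n\le e^{c\Phi_d}$, L1 is therefore consistent and LQA is not.

**Non-equivalence of the two approximations.** Although (2) and (3) decrease the same objective from the same start, their sample complexities can be exponentially far apart.

**Theorem 6.** There are an absolute constant $\epsilon_0>0$ and problems with $r=\lceil\log\log m\rceil$ such that, for each $q\in(0,1)$:

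(a) If $n\le m^{c}$, where $c=c(q)>0$, then w.h.p. all LQA iterates with $\alpha\ge e^{-m}$ and $t\ge1$ have $\mathcal E(w^t)\ge\epsilon_0$.

(b) If $\epsilon<\epsilon_0$ and $n\ge C(q)\,\epsilon^{-2}\log m\,(\log\log m)^3$, then w.h.p. all LLA iterates with $\gamma=2\sqrt{nL}$ and $t\ge1$ have $\mathcal E(w^t)\le\epsilon$.

These problems are constructed in the next section.

## 4 Examples

**Independent features.** If $\Sigma$ is the identity then $d=1$. LQA reaches the oracle estimate from polylogarithmically many examples and improves on L1. This is consistent with the gains reported in [10].

**One nuisance variable.** Let $x_0$ and $x_2$ be independent standard normals, and let $x_1=(x_0-x_2)/\sqrt2$. The first feature is a contaminated reading of the signal, and the second measures the contamination. Here $r=d=2$, and LQA has sample complexity $\exp(\Theta(\sqrt{\log m\log\log m}))$.

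**A chain (proof of Theorem 6).** Take independent $\zeta_0\sim N(0,1)$ and $\zeta_1,\dots,\zeta_{r-1}\sim N(0,r)$, and put $\zeta_r=0$. Let $w_k^*$ be the standard deviation of $\zeta_{k-1}-\zeta_k$, and set $x_k=(\zeta_{k-1}-\zeta_k)/w_k^*$. Then $x_0=\zeta_0$, the graph is a path, and $d=r$.

We have $w^*_k\le\sqrt{2r}$ and $\zeta_k=\sum_{k'>k}w^*_{k'}x_{k'}$. So $x_S$ is whitened by a matrix with entries at most $\sqrt{2r}$, and $\|\Sigma^{-1}\|\le2r^3$. Observing $x_1,\dots,x_{r-1}$ amounts to observing $\zeta_0-\zeta_k$ for $1\le k<r$. Hence $V_r=(1+(r-1)/r)^{-1}>1/2$.

For $r=\lceil\log L\rceil$ we have $\Phi_r\ge L/e$, so Theorem 1 gives (a) with $\epsilon_0=c_V/3$ and $V=1$. Proposition 5 and $\|w^*\|_1\le r\sqrt{2r}$ give (b). Q.E.D.

## 5 Conclusions

In the Gaussian logistic model, whether the computed fractional norm estimate is better than L1 depends on the depth of the relevant features. For generic problems and admissible $n$ between $e^{C\Phi_d}$ and a small power of $m$, LQA wins by a factor of order $\log m$. For $d\ge2$ and $\log m\ll n\le e^{c\Phi_d}$, L1 is consistent while LQA loses a relevant feature for good. Making the first step linear removes this failure.

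**A Word about Other Variants.** Our results are asymptotic and concern the unsmoothed iteration (2). They do not cover smoothed penalties, or the implementation in [10] that interleaves (2) with a quadratic bound on the logistic loss. We also leave open the upper bound for non-generic problems and for sample sizes inside the excluded bands.

## Appendix

### Preliminaries

Put $\|u\|_P^2=E(u^Tx)^2$. If $\mathrm{Var}(x_0)\le V$, then
$$c_V\min(1,\|w-w^*\|_P^2)\le\mathcal E(w)\le\tfrac18\|w-w^*\|_P^2,\qquad c_V=\sigma'(2\sqrt V+2)/16.\tag{6}$$
Both bounds come from Taylor's formula at the minimiser $w^*$. For the lower bound with $s=\|w-w^*\|_P\le1$, restrict to the event $\{s/2\le|(w-w^*)^Tx|\le2s,\ |x_0|\le2\sqrt V\}$, which has probability above $1/2$. Convexity handles $s>1$.

Let $A$ be the matrix with columns $a_i=(y_jx_{ji})_{j\le n}$. Then $A_I$ is a standard Gaussian matrix independent of $A_S$. Call a feature *$l$-hidden* if it is irrelevant or has depth at least $l+2$. Such a feature is uncorrelated with $(x_0,x_{S_l})$, hence independent of $(y,x_{S_l})$. Its column is therefore standard Gaussian and independent of $A_{S_l}$.

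For the LQA iterates define
$$\lambda_i^t=|w_i^t|^p/\gamma,\qquad\theta_t=\sigma(-Aw^{t+1})\in(0,1)^n,\qquad v_t=\theta_t/\|\theta_t\|.$$
The stationarity condition of (2) is
$$w_i^{t+1}=\lambda_i^t\langle a_i,\theta_t\rangle.\tag{7}$$
For a sequence $u=(u_0,u_1,\dots)$ of unit vectors, and $g\sim N(0,\mathrm{Id}_n)$, set
$$\pi_t(a;u)=\prod_{s<t}|\langle a,u_s\rangle|^{p^{t-s}},\qquad M_t(u)=E[\pi_t(g;u)gg^T],\qquad\hat M_t(u)=\frac1m\sum_{i\in I}\pi_t(a_i;u)a_ia_i^T.$$
By induction from (7), there are scalars $b_t>0$, with $b_0=m/\gamma$, such that
$$\lambda_i^t=\frac{b_t}m\,\pi_t(a_i;v)\quad\text{for all }i,\qquad A_Iw_I^{t+1}=b_t\hat M_t(v)\theta_t.\tag{8}$$

In Lemmas 1–4 we assume that $m$ is large, $n\le m^{1/20}$, $r\le2\log L$, $\mathrm{Var}(x_0)\le V$ and $\alpha\ge e^{-m}$. Constants $C$ there depend only on $q$. We put $c_0=(p-1)/(10p)$.

**Lemma 1.** W.h.p. the following hold.

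(a) $\|A_IA_I^T/m-\mathrm{Id}\|\le m^{-2/5}$, and $\|a_i\|\le\sqrt n+2\sqrt L$ for all $i\in I$.

(b) For every intersection $H$ of at most three half-spaces, the fraction of $i\in I$ with $a_i\in H$ is within $m^{-2/5}$ of $P(g\in H)$.

(c) $\frac1m\sum_{i\in I}|\langle a_i,\xi\rangle|^3\le2$ for all unit vectors $\xi$.

(d) If $n\ge L^{c_0}$, then $\|a_k\|\le2\sqrt n$ for all $k\in S$, and every vector $A_S\omega$ has a non-positive coordinate.

*Proof.* Part (a) is standard Gaussian concentration. The sets in (b) have VC dimension $O(n)$, so the expected maximal deviation is $O(\sqrt{n/m})$ [17]. Integrating the tail estimate from (b) up to $\max_i\|a_i\|\le m^{1/10}$ bounds the average in (c) by $E|g_1|^3+m^{-1/10}<2$.

The norm bound in (d) is a chi-squared tail bound. Given the inputs, at most $2n^r$ labelings are separable using $x_S$ [4], and each has probability at most $\prod_j\sigma(|w^{*T}x_j|)$. So separability has probability at most $2n^r(E\sigma(|x_0|))^n\to0$. Q.E.D.

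**Lemma 2.** On the event of Lemma 1, $\|w^t\|_\infty\le m^{2/q}$ for all $t$ and $\alpha$.

*Proof.* Let $u$ be supported on $I$ with $u_I=mA_I^T(A_IA_I^T)^{-1}\mathbf 1$. Then $\|u\|^2\le2mn$ and $f(u)\le ne^{-m}\le n\alpha$. Using $|z|^q\le\frac q2z^2+1$ and the minimality of $w^1$, we get for $t\ge1$
$$\alpha\|w^t\|_q^q\le F(w^1)\le f(u)+\alpha(\|u\|^2+m+r)\le\alpha m^2.\qquad\text{Q.E.D.}$$

**Lemma 3.** For $z\in\mathbb R^n$ and $B\succeq0$, the equation $\theta=\sigma(-z-B\theta)$ has a unique solution $\Theta(z,B)$. If $\theta=\Theta(z,B)$ and $\theta'=\Theta(z',B')$, then
$$(4+\lambda_{\min}(B'))\,\|\theta-\theta'\|\le\|z-z'\|+\|B-B'\|\,\|\theta\|.\tag{9}$$
If $z$ has a non-positive coordinate, then $4(1+\|B\|)\|\theta\|\ge1$.

*Proof.* Let $\phi(s)=s\log s+(1-s)\log(1-s)$, so that $\phi''\ge4$. The equation reads $\phi'(\theta)+z+B\theta=0$. It characterises the unique minimiser of $\sum_j\phi(\theta_j)+z^T\theta+\frac12\theta^TB\theta$ on $[0,1]^n$, which is interior. Subtracting the equations for $\theta$ and $\theta'$ gives
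$$\phi'(\theta)-\phi'(\theta')+B'(\theta-\theta')=z'-z+(B'-B)\theta.$$
Taking the inner product with $\theta-\theta'$ yields (9). If $z_j\le0$, then either $\|B\|\|\theta\|>1$ or $\theta_j\ge\sigma(-1)>1/4$. Q.E.D.

For $n\ge L^{c_0}$, let $T$ be the least integer with $p^T\log L\ge(3/c_0)\log n$. Then
$$p^T\le\frac{6\log n}{c_0\log L},\qquad T\le C\log L,\qquad\beta_T\le L,\qquad\prod_{s\le T}L^{2\beta_s+2}\le n^C.\tag{10}$$
For $0\le l\le d$, let $\mathcal U_l$ be the set of all sequences $(u_0,\dots,u_T)$ built recursively as follows. The vector $u_t$ is the unit vector in the direction of $\Theta(A_{S_l}\omega_t,\,b_t'M_t(u))$, for some choice of
$$\omega_t\in\big(m^{-1}\mathbb Z\cap[-m^{2/q},m^{2/q}]\big)^{S_l},\qquad\log(1+b_t')\in m^{-1}\mathbb Z\cap[0,3m].$$
This is well defined because $M_t(u)$ involves only $u_0,\dots,u_{t-1}$. The family depends only on $A_{S_l}$, and
$$\log|\mathcal U_l|\le C(r+1)(T+1)L=o(L^2).$$
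Let $\bar{\mathbf 1}=\mathbf 1/\sqrt n$. This vector is an eigenvector of $M_t(\bar{\mathbf 1},\dots,\bar{\mathbf 1})$, so $\mathcal U_0$ contains only the constant sequence $\bar{\mathbf 1}$.

**Lemma 4.** Fix $\kappa\in(0,1/4]$. There is $c=c(q,\kappa)>0$ such that, if $L^{c_0}\le n\le m^c$, then w.h.p. the following holds for all $\alpha$, all $l$ and all $t\le T$. Suppose that
$$\lambda_k^s\le m^{-\kappa}(1+b_s)\qquad\text{for all }k\in S\setminus S_l\text{ and }s\le t.\tag{11}$$
Then some $u\in\mathcal U_l$ satisfies $\|v_s-u_s\|\le m^{-\kappa/2}$ for all $s\le t$. Moreover $|\langle a_i,v_s\rangle|\le L$ for all $s\le t$ and all $l$-hidden $i$.

*Proof.* We first show that w.h.p., for all $l$, $u\in\mathcal U_l$ and $s\le T$,
$$|\langle a_i,u_s\rangle|\le L/2\ \ \text{for all $l$-hidden }i,\qquad\|\hat M_s(u)-M_s(u)\|\le m^{-2/5}.\tag{12}$$
The first claim is a union bound over $e^{o(L^2)}$ events, each of probability at most $2e^{-L^2/8}$.

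For the second, condition on $A_S$. Truncate each summand of $\hat M_s(u)$ to the event that $\|a_i\|_\infty\le L$ and $\max_{s'}|\langle a_i,u_{s'}\rangle|\le L/2$. W.h.p. this changes no summand, for any $u$. The truncated entries are bounded by $L^{\beta_s+2}\le n^C$. By Hoeffding's inequality, the average of an entry deviates from its mean by $m^{-2/5}/(2n)$ with probability at most $2\exp(-m^{1/5}n^{-C})$, which survives the union bound. By Hölder's inequality, an untruncated entry has second moment at most $E|g_1|^{2\beta_s+4}\le n^C$. Truncation therefore moves its mean by at most $n^Ce^{-L^2/18}$. This proves (12).

The rest is deterministic, on (12) and the event of Lemma 1. Suppose that $s\le t$ and that $u_0,\dots,u_{s-1}$ have been chosen with
$$\delta_s:=\max_{s'<s}\|v_{s'}-u_{s'}\|\le m^{-\kappa/2},\qquad\delta_0=0.$$
Then $|\langle a_i,v_{s'}\rangle|\le L$ for $i\in I$ and $s'<s$. With $D=L^{\beta_s}$, we get $\|\hat M_s(v)\|\le2D$ and $\|M_s(u)\|\le3D$.

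All exponents in $\pi_s$ exceed one, so
$$|\pi_s(a_i;v)-\pi_s(a_i;u)|\le D\sum_{s'<s}p^{s-s'}|\langle a_i,v_{s'}-u_{s'}\rangle|.$$
Hölder's inequality, Lemma 1(c) and (12) now give
$$\|\hat M_s(v)-M_s(u)\|\le2\beta_sD\delta_s+m^{-2/5}.\tag{13}$$
Jensen's inequality and $E\log|g_1|>-1$ give $\lambda_{\min}(M_s(u))\ge e^{-\beta_s-2}$. For small $c$, (10) and (13) then imply $\|\hat M_s(v)\|\ge1/m$. On the other hand $\|b_s\hat M_s(v)\|\le2m\max_i\lambda_i^s$. With Lemma 2 and $\alpha\ge e^{-m}$, this shows $b_s\le e^{2m}$.

We can therefore round $w^{s+1}_{S_l}$ towards zero to a grid point $\omega_s$, and round $b_s$ up to a grid point $b_s'$, with $b_s'-b_s\le2(1+b_s)/m$. These choices define $u_s$. Put
$$z=A_Sw_S^{s+1},\qquad B=b_s\hat M_s(v),\qquad z'=A_{S_l}\omega_s,\qquad B'=b_s'M_s(u).$$
By (8), $\theta_s=\Theta(z,B)$. Lemmas 1(d) and 3 give $1\le8D(1+b_s)\|\theta_s\|$. Using also (7), (11) and (13), we obtain
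$$\begin{aligned}\|z-z'\|&\le\big(16r\sqrt nD/m+4rn\,m^{-\kappa}\big)(1+b_s)\|\theta_s\|,\\ \|B-B'\|&\le\big(2\beta_sD\delta_s+m^{-2/5}+6D/m\big)(1+b_s),\\ 4+\lambda_{\min}(B')&\ge e^{-\beta_s-2}(1+b_s).\end{aligned}$$
The factor $1+b_s$ cancels in (9), leaving
$$\|v_s-u_s\|\le\frac{2\|\theta_s-\Theta(z',B')\|}{\|\theta_s\|}\le L^{2\beta_s+1}(\delta_s+rn\,m^{-\kappa}).$$
So $\delta_s+rn\,m^{-\kappa}$ grows by a factor of at most $L^{2\beta_s+2}$ in step $s$. By (10), $\delta_{s+1}\le n^Cm^{-\kappa}\le m^{-\kappa/2}$, which closes the induction. The last assertion follows from (12) and $\|a_i\|\le m^{\kappa/2}$. Q.E.D.

### Proof of Theorem 1

By (8), $|w_i^t|^p$ is proportional to $\exp(p^tZ_t(i))$, with $Z_t$ as in (5). The plan is to show that many irrelevant features have a larger value of $Z_t$ than feature $k$. None of the events used depends on $\alpha$.

*Step 1: many irrelevant features score well.* Let $T'=\lceil L^2\rceil$ and $Q=P(g_1\ge\sqrt L/2)=m^{-1/8-o(1)}$. Take unit vectors $\xi,\xi'$ with inner product $\rho$. Given $\langle g,\xi\rangle=z\ge1$, the variable $\langle g,\xi'\rangle$ is $N(\rho z,1-\rho^2)$.

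Its density on $[-1/4,1/4]$ is at most one. Indeed, if $|\rho|\le1/2$ its variance is at least $3/4$. Otherwise its mean is at distance at least $1/4$ from the interval, so the density there is at most $4/\sqrt{2\pi e}<1$. Hence, for $s\ge1$,
$$P\big(\langle g,\xi\rangle\ge\sqrt L/2,\ |\langle g,\xi'\rangle|\le2^{-s-2}\big)\le2^{-s-1}Q.$$
Lemma 1(b) is uniform over directions, so it applies with $\xi=v_0$ and $\xi'=v_s$. At least $m(Q/2-T'm^{-2/5})\ge\sqrt m$ irrelevant features therefore have $\langle a_i,v_0\rangle\ge\sqrt L/2$ and $|\langle a_i,v_s\rangle|>2^{-s-2}$ for all $1\le s<T'$. For these features,
$$Z_t(i)\ge\tfrac12\log L-C\ge\tfrac13\log L,\qquad1\le t\le T'.\tag{14}$$

*Step 2: feature $k$ scores badly.* We claim that w.h.p.
$$Z_t(k)\le\tfrac1{10}\log L\qquad\text{for all }t\text{ and }\alpha.\tag{15}$$
If $n<L^{c_0}$, then $\|a_k\|\le L^{c_0}$ w.h.p. by Markov's inequality, and (15) follows from the definition of $c_0$.

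Now let $n\ge L^{c_0}$. Taking $c<c_0$ forces $d\ge2$. Put $K=L/\log n$, so that $K\ge c^{-1}(L/\log L)^{1/d}$. Let $h$ be the largest integer with $p^h\le c_0K$. For $c$ small in terms of $q$ alone, (10) gives
$$p^{(d-1)h}\ge(c_0K/2)^{d-1}\ge(L/\log L)^{1-1/d}\ge p^T,$$
and hence $T\le(d-1)h$. We also have $(2\sqrt n)^{\beta_h}\le m^{1/10}$ and $L^{\beta_T}\le m^{1/10}$.

We show by induction on $l=0,\dots,d-2$ that (11) holds with $\kappa=1/4$ up to time $\min((l+1)h,T)$. Let $k'\in S\setminus S_l$. If $l\ge1$, then $k'$ is $(l-1)$-hidden. The induction hypothesis and Lemma 4 then give $|\langle a_{k'},v_s\rangle|\le L$ for $s\le\min(lh,T)$. In the remaining rounds, of which there are at most $h$, we use $|\langle a_{k'},v_s\rangle|\le2\sqrt n$. For $l=0$ only the latter bound is needed. Thus
$$\pi_s(a_{k'};v)\le L^{\beta_T}(2\sqrt n)^{\beta_h}\le m^{1/5}\qquad\text{for }s\le\min((l+1)h,T),$$
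and (11) follows from (8).

Lemma 4 with $l=d-2$ now gives $|\langle a_k,v_s\rangle|\le L$ for all $s\le T$. With $l=0$ it gives, w.h.p.,
$$|\langle a_k,v_s\rangle|\le|\langle a_k,\bar{\mathbf 1}\rangle|+1\le\log L\qquad\text{for }s\le\min(h,T),$$
because $\langle a_k,\bar{\mathbf 1}\rangle$ is standard normal. For $s>T$ we use $\|a_k\|\le n$. Therefore
$$Z_t(k)\le\frac p{p-1}\big(\log\log L+p^{-h}\log L+p^{-T}\log n\big).$$
Each of the three terms contributes at most $\frac1{30}\log L$. This holds for the first because $m$ is large, for the second because $p^{-h}\le2c/c_0$, and for the third by the choice of $T$. This proves (15).

*Step 3: conclusion.* For $1\le t\le T'$, (14) and (15) give $|w_k^t|\le e^{-p^{t-1}}|w_i^t|$ for at least $\sqrt m$ indices $i$. Hence $|w_k^t|\le m^{-1/4}\|w^t\|$.

At $t=T'$, Lemma 2 gives $|w_k^{T'}|\le m^{2/q}\exp(-p^{L^2-1})\le e^{-m^2}$. By (7), $|w_k^{t+1}|\le(2ne^m/q)|w_k^t|^p$, so $|w_k^t|$ is non-increasing from then on. This proves the first assertion.

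For the second, by (6) we may assume $\|w^t-w^*\|_P\le1$. Then $\|w^t\|\le(1+\sqrt V)\|\Sigma^{-1}\|^{1/2}$, so $|w^t_k|=O(m^{-1/8})$. Conditioning on the other features gives
$$\|w^t-w^*\|_P\ge|w_k^t-w_k^*|\,\mathrm{Var}(x_k\mid x_{S\setminus k})^{1/2}\ge\sqrt{V_k}-|w_k^t|.$$
Now apply (6). Q.E.D.

### Proof of Theorem 2

Let $\kappa=\frac12\min(\nu,1-q)$. We take the constant $C$ of the theorem large and its $c$ small. In particular $n\ge L^{12}$ and Lemma 4 applies. Constants $c',C'$ may depend on the problem.

*Step 1: rescaling.* Put $\tau=L^G\sqrt n/m$, so that $\gamma=\sqrt n\,\tau^{p-1}$. Define
$$\iota_0(i)=\log(|w_i^1|/\tau),\qquad\iota_s(i)=\log(|\langle a_i,\theta_s\rangle|/\sqrt n)\quad(s\ge1).$$
By (7), $\log(|w_i^{t+1}|/\tau)=p\log(|w_i^t|/\tau)+\iota_t(i)$ for $t\ge1$. Hence, for $t\ge1$,
$$\log(m\lambda_i^t)=G\log L+p\log(|w_i^t|/\tau)=G\log L+\sum_{s<t}p^{t-s}\iota_s(i).\tag{16}$$

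In the first round, $b_0\in[m,m^2]$ and $\theta_0=\Theta(0,b_0AA^T/m)$, where $\|AA^T/m-\mathrm{Id}\|\le2m^{-2/5}$. Also $\Theta(0,b_0\mathrm{Id})=\vartheta\mathbf 1$, where $b_0\vartheta=\log(1/\vartheta-1)$ and so $b_0\vartheta\in[1,\log b_0]$. Comparing the two by (9) gives $b_0\|\theta_0\|/\sqrt n\in[1/2,3L]$. Thus
$$\big|\iota_0(i)-\log|\langle a_i,v_0\rangle|+G\log L\big|\le2\log L.\tag{17}$$

*Step 2: irrelevant features decay.* For $l=d$, condition (11) is empty. So for $i\in I$, Lemma 4 gives $\iota_0(i)\le(3-G)\log L$, and $\iota_s(i)\le\log L$ for $1\le s\le T$. For $s>T$ we have $\iota_s(i)\le\log\|a_i\|\le\log n$. By the choice of $T$ and $G$,
$$\sum_{s<t}p^{-s}\iota_s(i)\le\Big(4+\frac1{p-1}-G\Big)\log L\le-\Big(\frac Gp+3\Big)\log L.$$
By (16), $|w_i^t|\le\tau$, $w_i^t\to0$, and $m\lambda_i^t\le L^{-3p^t}$ for all $t\ge1$. With Lemma 1(a) and (7), this yields
$$\|A_Iw_I^{t+1}\|\le2\sqrt n\,L^{-3p^t},\qquad t\ge1.\tag{18}$$

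*Step 3: the restricted fits.* Let $\hat w^{(l)}$ be the maximum likelihood estimate on $S_l$, and let $\theta^{(l)}=\sigma(-A_{S_l}\hat w^{(l)})$, with $\theta^{(0)}=\mathbf 1/2$. Gaussian integration by parts gives
$$E[yx_k\sigma(-yw^Tx)]=E\sigma'(x_0)\,\mathrm{Cov}(x_k,x_0)-E\sigma'(w^Tx)\,\mathrm{Cov}(x_k,w^Tx).$$
So the population minimiser of the logloss on $S_l$ is a positive multiple of the least squares coefficient vector of $x_0$ on $x_{S_l}$. At that minimiser, for $k\notin S_l$, the expression above is a positive multiple of the partial covariance of $x_k$ and $x_0$ given $x_{S_l}$.

Genericity and the uniform law of large numbers in fixed dimension now give the following, w.h.p. and for every $l$.

(i) For $k\in S_l$ we have $c'\le|\hat w_k^{(l)}|\le C'$. The Hessian of $f$ restricted to $S_l$ is at least $c'n\,\mathrm{Id}$ on the unit ball around $\hat w^{(l)}$. Also $\|\theta^{(l)}\|\ge c'\sqrt n$.

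(ii) If $k$ has depth $l+1$, then $c'n\le|\langle a_k,\theta^{(l)}\rangle|\le2n$.

If $k$ has depth at least $l+2$, then $a_k$ is standard Gaussian and independent of $(\theta^{(l)},\mathcal U_l)$. Using $\log|\mathcal U_l|=o(L^2)$, we also get w.h.p.:

(iii) For such $k$, $\sqrt n/L\le|\langle a_k,\theta^{(l)}\rangle|\le\sqrt nL$. The projection of $a_k$ on $\mathrm{span}(u_t,\theta^{(l)})$ has length at most $L$, for all $u\in\mathcal U_l$ and $t\le T$.

*Step 4: the layers enter one at a time.* Let $h$ be the least integer with $\beta_h\log n>2L$. Then $h\ge2$ and $p^h\le4L/\log n$. Admissibility gives
$$\tfrac12\beta_{h-1}\log n\le(1-\nu)L,\qquad\tfrac12\beta_h\log n\ge(1+\nu)L.\tag{19}$$
The assumption $\log n\ge C\Phi_d$ gives
$$p^{dh}\log L\le(4/C)^dL.\tag{20}$$
We claim that for all $t\ge1$, with $l=\min(\lfloor t/h\rfloor,d)$,
$$\lambda_k^t\ge m^\kappa\quad(k\in S_l),\qquad\lambda_k^t\le m^{-\kappa}\quad(k\in S\setminus S_l).\tag{21}$$

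Assume (21) at times $1,\dots,t$, and put $\varepsilon_t=L^{-3p^t}+m^{-\kappa/2}\le2L^{-3}$. By (7), (18) and (21), the vector $o=\sum_{i\notin S_l}w_i^{t+1}a_i$ has norm at most $2\sqrt n\,\varepsilon_t$. Now $w^{t+1}_{S_l}$ minimises the convex function
$$\omega\mapsto\sum_j\log\big(1+e^{-(A_{S_l}\omega+o)_j}\big)+\frac12\sum_{k\in S_l}\omega_k^2/\lambda_k^t.$$
On the ball in (i), its gradient is within $C'n\varepsilon_t$ of the gradient of the restriction of $f$. Strong convexity gives
$$\|w^{t+1}_{S_l}-\hat w^{(l)}\|\le C'\varepsilon_t,\qquad\|\theta_t-\theta^{(l)}\|\le C'\sqrt n\,\varepsilon_t.\tag{22}$$

If $k$ has depth $l+1$, then (ii) and (22) give $|\langle a_k,\theta_t\rangle|\asymp n$. If $k$ has depth at least $l+2$, we show that $|\langle a_k,\theta_t-\theta^{(l)}\rangle|=o(\sqrt n/L)$.

- For $t>T$ we have $\varepsilon_t\le2/n$, and the Cauchy–Schwarz inequality suffices.
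- For $t\le T$, condition (11) holds by (21) and $\lambda_k^0=b_0/m$. So $\theta_t$ is within $\sqrt n\,m^{-\kappa/2}$ of a multiple of $u_t$, for some $u\in\mathcal U_l$. By (iii) and (22), the inner product is at most $C'L\sqrt n\,\varepsilon_t+2n\,m^{-\kappa/2}$, as required.

Combining these estimates with (iii), for every $k\in S\setminus S_l$,
$$\iota_t(k)=\tfrac12\log n\cdot\mathbb 1\{k\text{ has depth }l+1\}+O(\log L).\tag{23}$$
For large $m$ the implied constant depends only on $q$. Equation (23) also holds for $t=0$, $l=0$, with no induction hypothesis. This follows from (17), (ii), (iii) and the bound $\|v_0-\bar{\mathbf 1}\|\le m^{-\kappa/2}$ of Lemma 4.

Let $k$ have depth $l'>l$, so that $t+1\le l'h$. Substituting (23) at times $0,\dots,t$ into (16) gives
$$\log(m\lambda_k^{t+1})=\tfrac12\beta_{t+1-(l'-1)h}\log n+O(p^{dh}\log L).$$
By (20), the error term is at most $\nu L/2$ when $C$ is large. By (19), $\lambda_k^{t+1}\le m^{-\kappa}$ if $t+1<l'h$, and $\lambda_k^{t+1}\ge m^\kappa$ if $t+1=l'h$. The case $t=0$ of this computation starts the induction. For $k\in S_l$, (i) and (22) give $\lambda_k^{t+1}\ge c'/\gamma\ge m^\kappa$. This proves (21).

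*Step 5: conclusion.* If $t\ge1+\log_pL$, then $t-1\ge dh$ by (20). So (22) with $l=d$ and Step 2 give
$$\|w^t-\hat w\|\le C'\varepsilon_{t-1}+\sqrt m\,\tau\le1/n.$$
Finally $\|\hat w-w^*\|=O_P(n^{-1/2})$, and (6) bounds the excess logloss. Q.E.D.

### Proof of Proposition 4

Constants here may depend on the problem. Put $\Delta=\tilde w-w^*$. By (6) it suffices to show $\|\Delta\|\ge c\sqrt{L/n}$, so assume $\|\Delta\|\le\sqrt{L/n}$. Let $\theta=\sigma(-A\tilde w)$ and $\theta^*=\sigma(-Aw^*)$. W.h.p. $\|\theta^*\|\asymp\sqrt n$, and for all $s$ every set of $s$ columns of $A$ has operator norm at most $C\sqrt{n+sL}$.

Optimality gives $|\langle a_i,\theta\rangle|\le\gamma$, with equality on the support of $\tilde w$. Gaussian columns are almost surely in general position, so at most $n$ irrelevant features are in the support. Hence $\|\theta-\theta^*\|\le CL$.

Call $i\in I$ *exceptional* if $|\langle a_i,\theta-\theta^*\rangle|>\|\theta^*\|/L$. There are fewer than $s=\lceil L^5\rceil$ exceptional indices. Otherwise the operator norm bound would give $sn/L^2\le C(n+sL)L^2$, which is false.

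The variables $\xi_i=|\langle a_i,\theta^*\rangle|/\|\theta^*\|$, $i\in I$, are i.i.d. half-normal. Define $\xi_*$ by $mP(\xi_i>\xi_*)=\sqrt n$, so that $\sqrt L\le\xi_*\le\sqrt{2L}$. W.h.p. at least $\sqrt n/2$ of them exceed $\xi_*$, and at most $2\sqrt n$ reach $\xi_*-2/L$.

Some non-exceptional index has $\xi_i>\xi_*$. Hence
$$\gamma\ge(\xi_*-1/L)\|\theta^*\|\ge c\sqrt{nL}.$$
It follows that every non-exceptional irrelevant index in the support has $\xi_i\ge\xi_*-2/L$. So $\Delta$ has at most $3\sqrt n$ non-zero entries, and $\|\theta-\theta^*\|\le C\sqrt n\|\Delta\|$.

Any $k\in S$ lies in the support, since $\|\Delta\|\to0$. Therefore
$$c\sqrt{nL}\le\gamma=|\langle a_k,\theta\rangle|\le|\langle a_k,\theta^*\rangle|+Cn\|\Delta\|.$$
The quantity $\langle a_k,\theta^*\rangle$ is the score at the true parameter, which is $O_P(\sqrt n)$. The claim follows. Q.E.D.

### Proof of Proposition 5

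Minimise $f(w)+\gamma\|w\|_1$ over vectors supported on $S$, and let $\theta\in(0,1)^n$ be the resulting residual vector. It is independent of $A_I$, so $\max_{i\in I}|\langle a_i,\theta\rangle|<\gamma$ with probability at least $1-2/m$. On that event the restricted minimiser solves the full problem. All solutions have the same residual, so all are supported on $S$. Thus $w^1$ and all later iterates are supported on $S$.

Using monotonicity of $F$ and $|z|^q\le q|z|+1$,
$$f(w^t)\le F(w^1)\le f(w^1)+\gamma\|w^1\|_1+\alpha r\le f(w^*)+\alpha(\|w^*\|_1+r).\tag{24}$$
Let $\mathcal B$ be the set of $w$ supported on $S$ with $\|w-w^*\|_P\le1$. Symmetrisation and contraction give
$$E\sup_{w\in\mathcal B}\big|(f(w)-f(w^*))/n-\mathcal E(w)\big|\le4\sqrt{r/n}.$$
By Markov's inequality, the supremum is at most $4\sqrt{rL/n}$ with probability at least $1-L^{-1/2}$. Then every $w\in\mathcal B$ that obeys the bound on $f$ in (24) has $\mathcal E(w)\le\epsilon_n<c_V$.

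The vectors supported on $S$ that obey this bound form a convex set containing $w^*$. By (6) this set misses the boundary of $\mathcal B$, so it lies inside $\mathcal B$. Hence $\mathcal E(w^t)\le\epsilon_n$ for all $t\ge1$. After the first step we used only that zeros persist and that $F$ does not increase, and both hold for LQA as well. Q.E.D.
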